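# Optimal Non-adaptive Quadrature for Positive Parts of Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Imposing a positivity constraint on a function estimator leads to integrals of $f_+=\max\{f,0\}$, where $f$ is smooth and its zero set is unknown. We find the best accuracy of a quadrature formula with $n$ nodes, fixed in advance, when $f$ ranges over the unit ball of the Besov space $B^s_{pq}([0,1]^d)$, $d\ge2$, $s>d/p$, and the integral is taken against a bounded weight. Below an explicit critical smoothness $s^*$ the kink costs nothing, and the optimal error has order $n^{-s/d}$. Above $s^*$ the optimal error for the least favourable weight has order $n^{-\gamma/d}$, where $\gamma=\frac{d+3}2-\frac{d-1}{2(s-1/p)}$. For Hölder classes in the plane $s^*=(5+\sqrt{17})/4$. One formula with nonnegative coefficients attains these rates simultaneously for all admissible $p,q,s$, with no assumption on the zero set. Product and lattice formulae cannot do better than $n^{-2/d}$.

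## 0 Introduction

Asymptotically minimax estimators over Besov classes usually take negative values, even when the estimated function does not. Dechevsky, MacGibbon and Penev [DMP] consider the following remedy: take the positive part of the estimator, smooth it by a convolution, and replace the convolution integral by a quadrature formula. The difficulty is the kink of the positive part. Working in one dimension, they use formulae of the lowest order when the kinks have not been located, and obtain higher orders by locating them first. In several dimensions the kinks fill hypersurfaces, possibly singular, and locating them is much harder.

We ask how much is really lost by *not* locating them. How well can one formula $\sum_{k=1}^nA_kf_+(t_k)$, with nodes and coefficients independent of $f$, approximate $\int f_+w$ for all $f$ in a Besov ball? Without the positive part the classical answer is $n^{-s/d}$. We show that this rate survives for $s<s^*$, where $s^*$ grows with the dimension, although $f_+$ is in general not even differentiable. For $s>s^*$ we determine the exact order for the least favourable bounded weight $w$.

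Two general tools give partial information. The map $f\mapsto f_+$ is bounded in $B^s_{pq}$ for $0<s<1+1/p$ (Bourdaud and Meyer [BM], Oswald [O]), but this cannot lead beyond $n^{-2/d}$. Independent random nodes and Dudley's entropy bound give $n^{-1/2}$ for $s>d/2$. Our rate is better than both whenever $s>\max\{2,d/2\}$. Preintegration [GKLS] removes the kink, but it locates the zeros along lines and relies on monotonicity (see [GKS]).

The closest sharp results concern *linear* $f$, where the problem is that of approximating zonoids by zonotopes. The order is then $n^{-(d+3)/(2d)}$, by work of Bourgain, Lindenstrauss and Milman [BLM], Bourgain and Lindenstrauss [BL], Matoušek [M] and Siegel [Si]. There the family of kinks is finite-dimensional. Ours is infinite-dimensional, and this changes the exponent.

Several ingredients are borrowed. Random formulae which are exact for polynomials on each cell appear in Haber [H]. The observation that only the cells cut by the kink contribute is used in [BL]. Adding bumps with freely chosen signs to a boundary is in the spirit of Schmidt [Sc], and the Radon transform is used much as in Mao, Siegel and Xu [MSX]. The main new steps are a count of the cubes met by the zero set of a Besov function, which allows chaining without logarithmic loss, and the matching lower bound for arbitrary real coefficients.

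Section 1 lists notation and standard facts. Section 2 introduces the formulae, and Section 3 states the main results. Section 4 returns to the estimators of [DMP], and Section 5 explains how to generate the formulae. All proofs are collected in Section 6. Section 7 records what remains open.

## 1 Preliminaries

Throughout, $d\ge2$ and $r\ge3$ are integers, $I=[0,1]^d$, and

$$1\le p,q\le\infty,\qquad d/p<s<r,\qquad \sigma:=s-1/p. \tag{1.1}$$

$\|f\|$ is the norm in $B^s_{pq}(I)$, the space of restrictions to $I$ of real functions in $B^s_{pq}(\mathbb R^d)$; see [T]. By (1.1) this space embeds in $C(I)$.

Constants in $\lesssim$, $\gtrsim$, $\sim$ depend only on $d,r,s,p,q$ and on fixed auxiliary functions.

$\Pi_r$ is the space of polynomials of total degree less than $r$, and $D=\dim\Pi_r$.

$\mathcal D_k$ is the set of closed dyadic subcubes of $I$ of side $\ell_k=2^{-k}$. A cube $R\in\mathcal D_k$ has centre $x_R$, ancestors $R^{(m)}\in\mathcal D_{k-m}$, and parent $R'=R^{(1)}$. For $\mathcal B\subset\mathcal D_k$ we put $\mathcal B^{(m)}=\{R^{(m)}:R\in\mathcal B\}$.

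$\|F\|_R=\sup_R|F|$, and $\|a\|_{p,k}=(\ell_k^d\sum_{R\in\mathcal D_k}|a_R|^p)^{1/p}$, with the maximum if $p=\infty$.

*Expansions.* A sequence $f_j\in C^r(I)$, $j\ge0$, is an *$(s,p)$-expansion* if

$$\|a\|_{p,j}\le\ell_j^s,\qquad\text{where } a_R:=\max_{|\alpha|\le r}\ell_j^{|\alpha|}\|\partial^\alpha f_j\|_R,\quad R\in\mathcal D_j. \tag{1.2}$$

Up to a constant factor, every $f$ with $\|f\|\le1$ is the sum of such a sequence. It suffices to group by levels its expansion in compactly supported $C^r$ wavelets.

*Bumps.* If $H\le1$ and $F\in C_0^r(\mathbb R^d)$ satisfies $|\partial^\alpha F|\lesssim H^{-|\alpha|}$ for $|\alpha|\le r$, then interpolation between $L_p$ and $W_p^r$ gives

$$\|F\|\lesssim|\operatorname{supp}F|^{1/p}H^{-s}. \tag{1.3}$$

*Zeros of polynomials.* If a cube is divided into $m^d$ congruent subcubes, a polynomial in $\Pi_r$ takes both signs on $O(m^{d-1})$ of them. This follows from the volume bound for tubes in [W].

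*Sub-Gaussian variables.* We write $\|X\|_{\psi_2}$ for the sub-Gaussian norm. Independent centred variables satisfy $\|\sum X_i\|^2_{\psi_2}\lesssim\sum\|X_i\|^2_{\psi_2}$. Suppose that a separable family of centred variables contains $0$, and has diameter at most $\Delta$ and covering numbers $\mathcal N(\eta)$ in this norm. Dudley's inequality [V, Theorem 8.1.6] states that, with probability at least $1-2e^{-t^2}$,

$$\sup|X|\lesssim\int_0^\Delta\sqrt{\log\mathcal N(\eta)}\,d\eta+t\Delta. \tag{1.4}$$

*Radon inversion.* $\mathcal W(\mathbb R^m)$ consists of the smooth functions whose derivatives of all orders $\ge0$ are integrable. Let $\mathcal R_\theta F(t)$ be the integral of $F$ over $\{\theta\cdot x=t\}$, and let $\Lambda$ be the Fourier multiplier $|\xi|$ on $\mathbb R$. For $F\in\mathcal W(\mathbb R^m)$, Fourier inversion in polar coordinates gives

$$F(x)=\int_{S^{m-1}}F_\theta(\theta\cdot x)\,d\theta,\qquad F_\theta=c_m\Lambda^{m-1}\mathcal R_\theta F. \tag{1.5}$$

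The functions $F_\theta$ and each of their derivatives are bounded in $L_1$, hence in $L_\infty$, uniformly in $\theta$. Indeed, this is clear for $\mathcal R_\theta F$, and the formula $\Lambda G(t)=c\int(2G(t)-G(t+y)-G(t-y))y^{-2}dy$ gives $\|\Lambda G\|_{L_1}\lesssim\|G\|_{L_1}+\|G''\|_{L_1}$.

## 2 Balanced quadrature formulae

A *weight* is a measurable function $w:I\to[0,1]$. A *formula with $n$ nodes* is a functional $\mu(F)=\sum_{k=1}^nA_kF(t_k)$, with $t_k\in I$ and $A_k\in\mathbb R$. We study

$$\mathcal E(\mu,w)=\sup_{\|f\|\le1}\Big|\int_If_+w\,dx-\mu(f_+)\Big|,\qquad \mathcal E_n(w)=\inf_\mu\mathcal E(\mu,w),\qquad \mathcal E_n=\sup_w\mathcal E_n(w),$$

where the infimum is over all formulae with $n$ nodes. Thus $\mu$ may depend on $w$ but not on $f$.

Regular arrangements of nodes are of limited use here.

**Proposition 2.1.** *If the nodes of $\mu$ lie on $m$ parallel hyperplanes, then $\mathcal E(\mu,1)\gtrsim m^{-2}$.*

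**Example 2.1.** The hypothesis holds with $m\lesssim n^{1/d}$ for product formulae, and for composite formulae which repeat one fixed rule on a uniform mesh. It also holds for lattice rules, by Minkowski's theorem applied to the dual lattice. None of these can improve on $n^{-2/d}$, however large $s$ is.

We therefore keep the uniform mesh but vary the rule from cell to cell.

**Definition 2.1.** *Let $\delta=2^{-J}$, $J\ge1$. A balanced formula of step $\delta$ for $w$ is a sum $\mu=\sum_{Q\in\mathcal D_J}\mu_Q$ of independent random formulae such that:*

*(a) $\mu_Q$ has at most $D$ nodes, all in $Q$, and nonnegative coefficients;*

*(b) $\mu_Q(P)=\int_QPw\,dx$ for all $P\in\Pi_r$;*

*(c) $\mathbb E\mu_Q(F)=\int_QFw\,dx$ for all $F\in C(Q)$.*

**Proposition 2.2.** *Balanced formulae exist for every weight and every $J$.*

## 3 Main results

For comparison we first recall the result for linear functions. It is not used in the proofs.

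**Theorem 3.A** ([Si, Theorem 1]; sharpness in [BLM]). *For every probability measure $\lambda$ on $S^d$ there is a probability measure $\lambda_n$ with at most $n$ atoms such that $\sup_{x\in S^d}\big|\int|x\cdot y|\,d(\lambda-\lambda_n)(y)\big|\le C_dn^{-(d+3)/(2d)}$. This order cannot be improved.*

Define

$$\gamma_1=\frac{d+3}2-\frac{d-1}{2\sigma},\qquad s^*=\frac14\Big[d+3+\frac2p+\sqrt{\Big(d+3-\frac2p\Big)^2-8(d-1)}\Big], \tag{3.1}$$

$$\gamma=s\ \text{ if } s\le s^*,\qquad \gamma=\gamma_1\ \text{ if } s>s^*. \tag{3.2}$$

The number $s^*$ is the larger root of the equation $\gamma_1=s$. Substituting $s=2$ shows that $s^*\ge2$, with strict inequality for $p>1$, and that $\gamma=\min\{s,\gamma_1\}$ for $s>2$.

**Theorem 3.1.** *Let $\mu$ be a balanced formula of step $\delta$ for a weight $w$, and let $\tau\ge1$. With probability at least $1-e^{-\tau^2}$, simultaneously for all $p,q,s$ satisfying (1.1),*

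$$\mathcal E(\mu,w)\lesssim\begin{cases}\tau\,\delta^\gamma,&s\ne s^*,\\ \tau\,\delta^{s}\log(1/\delta),&s=s^*.\end{cases} \tag{3.3}$$

A balanced formula has at most $D\delta^{-d}$ nodes. The next theorem shows that no other choice of nodes and real coefficients gives a better exponent for all weights.

**Theorem 3.2.** *Assume (1.1).*

*(A) For every $n$ there is a weight $w\ge\frac12$ with $\mathcal E_n(w)\gtrsim n^{-\gamma/d}$. Consequently*

$$\mathcal E_n\sim\begin{cases}n^{-s/d},&s<s^*,\\[2pt] n^{-\frac12-\frac3{2d}+\frac{d-1}{2d(s-1/p)}},&s>s^*.\end{cases} \tag{3.4}$$

*(B) There is a continuous weight $w\ge\frac12$, independent of $n$, such that $\mathcal E_n(w)\gtrsim n^{-\gamma/d}(\log n)^{-2}$ for all $n\ge2$.*

The loss of the classical rate is not confined to irregular weights.

**Theorem 3.3.** *Assume (1.1), and let $w$ be any weight with $w\ge w_0>0$. Then $\mathcal E_n(w)\gtrsim w_0n^{-s/d}$. If $s>2$, then also*

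$$\mathcal E_n(w)\gtrsim w_0\,n^{-\gamma_2/d},\qquad\gamma_2=\frac{d+3}2-\frac{(d+1-s)_+}{2\sigma}. \tag{3.5}$$

**Remark 3.1.** For $p=\infty$ and $d=2,3,4$ the critical smoothness is $(5+\sqrt{17})/4$, $(3+\sqrt5)/2$ and $3$, respectively. For large $d$ it is $(d+1)/2+O(1/d)$. As $s\to\infty$, the exponent in (3.4) tends to that of Theorem 3.A, but it never reaches it.

**Remark 3.2.** For $w\equiv1$, Theorems 3.1 and 3.3 give the exact order $n^{-s/d}$ for all $s<s^*$. If $p=\infty$, then (3.5) excludes this order for $s>(d+4+\sqrt{d^2+8})/4$. In the plane, for instance, the kink is harmless for $s<2.28$ and harmful for $s>2.37$.

## 4 Applications

Let $\Phi\in C_0^r(\mathbb R^d)$ be nonnegative and supported in $[-1,1]^d$. Given an estimator $\hat f$, the nonnegative estimator considered in [DMP] is $\hat f_{+,\varepsilon}=\varepsilon^{-d}\Phi(\cdot/\varepsilon)*\hat f_+$. Fix a realization $(A_k,t_k)$ of a balanced formula for $w\equiv1$ which satisfies (3.3) with $\tau=1$, and put

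$$\hat f_{+,\varepsilon,\delta}(x)=\sum_{z\in\mathbb Z^d}\sum_kA_k\,\Phi\Big(\frac x\varepsilon-z-t_k\Big)\,\hat f_+\big(\varepsilon(z+t_k)\big).$$

**Corollary 4.1.** *The function $\hat f_{+,\varepsilon,\delta}$ is nonnegative and belongs to $C^r$. For all $0<\varepsilon\le1$ and all $p,q,s$ in (1.1) with $s\ne s^*$,*

$$\|\hat f_{+,\varepsilon}-\hat f_{+,\varepsilon,\delta}\|_{L_\infty}\lesssim\delta^\gamma\,\|\hat f\|_{B^s_{pq}(\mathbb R^d)}.$$

On a Besov ball, a discretization error $\alpha$ is thus reached with $\delta\sim\alpha^{1/\gamma}$, without any study of the graph of $\hat f$. By comparison, the univariate non-adaptive result [DMP, Theorem 3.2] takes $\delta=O(\alpha)$.

Non-constant and two-sided constraints need no new argument.

**Corollary 4.2.** *If $f,v_1,v_2\in B^s_{pq}(I)$ and $v_1\le v_2$, then any formula $\mu$ integrates $\min\{v_2,\max\{v_1,f\}\}$ against $w$ with error at most $3\mathcal E(\mu,w)(\|f\|+\|v_1\|+\|v_2\|)$. Moreover, Theorems 3.1–3.3 remain true with $|f|$ in place of $f_+$.*

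## 5 Numerical methods

The following finite procedure gives formulae with the accuracy (3.3). It is a randomized form of Carathéodory's elimination, similar to the balanced sampling of Deville and Tillé [DT].

1) Choose $J_1>J$ and place the mass $\int_Sw$ at the centre of each $S\in\mathcal D_{J_1}$. The functions $f_+$ with $\|f\|\le1$ are uniformly Hölder continuous. Hence the error of this step is $O(\delta^r)$ when $J_1$ is a sufficiently large multiple of $J$, depending on $s-d/p$.

2) As long as some $Q\in\mathcal D_J$ contains more than $D$ nodes with positive coefficients, select $D+1$ of them. Find a vector $\zeta\ne0$, supported on these nodes, with $\sum\zeta_kP(t_k)=0$ for all $P\in\Pi_r$.

3) Let $b_1,b_2>0$ be maximal such that the coefficient vectors $A+b_1\zeta$ and $A-b_2\zeta$ are nonnegative. Move to the first with probability $b_2/(b_1+b_2)$, and to the second otherwise. Return to step 2.

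Each move removes a node and preserves both the moments and the expectation. Treating the cells independently, we obtain a formula which is balanced with respect to the discrete measure of step 1. The proof of Theorem 3.1 uses only property (6.1) below, so it applies to this formula. The cost is polynomial in $1/\delta$, and it is paid once, before any data are seen.

## 6 Proofs

**Proof of Proposition 2.1.** Let $\omega$ be the unit normal of the hyperplanes, and let $L(x)=\omega\cdot(x-x_I)$. The interval $[-\frac14,\frac14]$ contains an interval $(b-\eta,b+\eta)$, with $\eta=1/(4m+4)$, in which no $L(t_k)$ lies. The function $(L-b+\eta)_+-2(L-b)_++(L-b-\eta)_+$ vanishes at all nodes and has integral $\gtrsim\eta^2$. The three affine functions involved have bounded norms. □

**Proof of Proposition 2.2.** The nonnegative measures on $Q$ which satisfy (b) form a convex, weak* compact, metrizable set. An extreme point is supported on at most $D$ points. Otherwise $Q$ could be split into $D+1$ sets of positive measure, and a nontrivial combination of the restrictions to these sets would annihilate $\Pi_r$. By Choquet's theorem, $w\,dx|_Q$ is the barycentre of a probability distribution on the extreme points. Draw the $\mu_Q$ independently from these distributions. □

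### Lemmas for the upper bound

Put $\nu_Q=w\,dx|_Q-\mu_Q$ for $Q\in\mathcal D_J$. Then

(6.1) the $\nu_Q$ are independent centred random measures on the cubes $Q$, they annihilate $\Pi_r$, and their total variations are at most $2\delta^d$.

For $R\in\mathcal D_k$, $k\le J$, put $\nu_R=\sum_{Q\subset R}\nu_Q$. Write $\nu=\nu_I$ and $v_k=\delta^{(d+1)/2}\ell_k^{(d-1)/2}$.

**Lemma 6.1.** *For $R\in\mathcal D_k$, $k\le J$, and $P,\tilde P\in\Pi_r$,*

$$\|\nu_R(P_+-\tilde P_+)\|_{\psi_2}\lesssim v_k\min\big\{\|P-\tilde P\|_R,\ \delta\|\nabla P\|_R+\delta\|\nabla\tilde P\|_R\big\}.$$

*Proof.* If neither polynomial takes both signs on $Q$, then $P_+-\tilde P_+$ is a polynomial on $Q$, and $\nu_Q$ annihilates it. There remain $O((\ell_k/\delta)^{d-1})$ cubes. Each contributes $O(\delta^d)$ times the minimum, where for the second entry we use that $\nu_Q$ annihilates constants. These contributions are independent and centred. □

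Suppose that a polynomial $\Delta_S\in\Pi_r$ is given for each dyadic cube $S$. Put $P_R=\sum_{S\supseteq R}\Delta_S$ and $P_{I'}=0$, and define

$$Z_R=\nu_R\big((P_R)_+-(P_{R'})_+\big),\quad \Gamma_R=\|\nabla P_R\|_R+\|\nabla P_{R'}\|_R,\quad \varrho_R=\min\{\|\Delta_R\|_R,\delta\Gamma_R\}.$$

Call a family $\mathcal B\subset\mathcal D_k$ *$N$-thin* if $\#\mathcal B^{(m)}\le N2^{-\sqrt m}$ for $0\le m\le k$.

**Lemma 6.2.** *With probability at least $1-e^{-\tau^2}$ the following holds for all $k\le J$, $N\ge2^k$, $1\le K\le N$ and $u,b>0$. If $\mathcal B\subset\mathcal D_k$ is $N$-thin, $\#\mathcal B\le K$, and the polynomials $\Delta_S$ satisfy*

$$\sum_{S\in\mathcal B^{(m)}}\|\Delta_S\|_S\le2^{mr}Nu\quad(0\le m\le k),\qquad\max_{R\in\mathcal B}\varrho_R\le b, \tag{6.2}$$

*then, with a constant depending only on $d$ and $r$,*

$$\Big|\sum_{R\in\mathcal B}Z_R\Big|\lesssim\tau v_kKb\lambda^2,\qquad\lambda=1+\log\frac NK+\log_+\frac ub.$$

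*Proof.* By homogeneity assume $b=1$. By enlarging $N,K,u$, assume that they belong to $\{1,2,4,\dots\}$. Fix $k,N,K,u$. By Lemma 6.1, every admissible sum has sub-Gaussian norm $\lesssim v_k\sqrt K$. We estimate the covering numbers of the family of these sums.

Put $K_m=\min\{K,N2^{-\sqrt m}\}$, so that $\#\mathcal B^{(m)}\le K_m$. Splitting at $m=\log_2^2(N/K)$ gives

$$\sum_mK_m\lesssim K\lambda^2,\qquad\sum_mmK_m\lesssim K\lambda^4.$$

The family $\mathcal B$ is specified by descending from $I$ and choosing a subset of the children of each selected cube. Hence there are at most $\exp(CK\lambda^2)$ families.

Given $\mathcal B$ and $0<\eta\le1$, expand $\Delta_S$, $S\in\mathcal B^{(m)}$, in monomials of $(x-x_S)/\ell_{k-m}$. Round the coefficients towards zero to multiples of $\eta2^{-m}$. For each $m$ this produces an integer vector of dimension at most $DK_m$ and $\ell_1$-norm $\lesssim2^{m(r+1)}Nu/\eta$. An $\ell_1$-ball of radius $\rho$ in dimension $i$ contains at most $(2e(1+\rho/i))^i$ integer points, and this bound increases with $i$. Since $\log(N/K_m)\le\lambda+m$, the logarithm of the total number of outcomes is

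$$\lesssim\sum_mK_m\big(\lambda+m+\log(1/\eta)\big)\lesssim K\lambda^4\big(1+\log(1/\eta)\big).$$

If two choices have the same family and the same rounded coefficients, then their polynomials $P_R$ differ by $O(\eta)$ on $R$, and so do their polynomials $P_{R'}$. By Lemma 6.1 the two sums differ by $O(v_k\sqrt K\eta)$ in sub-Gaussian norm.

Now (1.4) with $t=2\tau\sqrt K\lambda^2$ gives the required bound. Since $K\lambda\ge1+\log N+\log u$, the probability of failure is at most $2e^{-4\tau^2}(Nu)^{-4}$. For each $N$ there are at most $(1+\log_2N)^2$ pairs $(k,K)$. The sum of all the failure probabilities is therefore less than $e^{-\tau^2}$. □

The next two lemmas are deterministic. In them $s>2$, and $(f_j)$ is an $(s,p)$-expansion. Put $F_k=\sum_{j\le k}f_j$. For $R\in\mathcal D_k$, let $P_R\in\Pi_r$ be the Taylor polynomial of $F_k$ at $x_R$, and put

$$\Delta_R=P_R-P_{R'},\qquad E_R=C_1\sum_{m=0}^k2^{-mr}a_{R^{(m)}}.$$

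Note that $\Delta_R=(P_R-F_k)+f_k+(F_{k-1}-P_{R'})$, where $F_{-1}=0$. For a suitable $C_1$, Taylor's formula gives

$$\|F_k-P_R\|_R+\ell_k\|\nabla(F_k-P_R)\|_R\le E_R,\qquad\|\Delta_R\|_R+\ell_k\|\nabla\Delta_R\|_R\le E_R. \tag{6.3}$$

By (1.2) and $s<r$,

$$\|E\|_{p,k}\lesssim\ell_k^s. \tag{6.4}$$

For $g>0$, call $R\in\mathcal D_k$ *$g$-critical* if $G_R:=\|\nabla P_R\|_R\ge g$ and $\min_R|P_R|\le\ell_kG_R$. Put $c=1/(4d)$.

**Lemma 6.3.** *There is $p_0=p_0(d,s)>1$ such that the number of cubes $R\in\mathcal D_k$ which are $g$-critical, or satisfy $E_R>cg\ell_k$, is $\lesssim2^{k(d-1)}\kappa(g)$. Here $\kappa(g)=g^{-1/(s-1)}$ for $g\le1$, and $\kappa(g)=g^{-p_0}$ for $g\ge1$.*

*Proof.* Suppose that $(f_j)$ is a $(t,p_1)$-expansion, where $2<t<r$ and $1\le p_1<\infty$. We prove the bound with $\kappa(g)$ replaced by

$$\Sigma=\sum_{j\ge0}2^j\min\{1,(2^{j(t-1)}g)^{-p_1}\}.$$

This suffices. For $g\le1$ take $(t,p_1)=(s,1)$, which gives $\Sigma\lesssim g^{-1/(s-1)}$. For $g\ge1$ take $p_1=p_0>1$ so close to $1$ that $t=s-d(1-1/p_0)>2$. An $(s,1)$-expansion is a $(t,p_0)$-expansion, and then $\Sigma\lesssim g^{-p_0}$.

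*Step 1: reduction to a volume estimate.* By (6.4) for $(t,p_1)$ and Chebyshev's inequality, the number of cubes with $E_R>cg\ell_k$ is $\lesssim2^{k(d-1)}\Sigma$.

Let $R$ be $g$-critical with $E_R\le cg\ell_k$. The second derivatives of $P_R$ are $O(G_R/\ell_k)$ on $R$. Hence, for some $i$, we have $|\partial_iP_R|\ge2cG_R$ on a fixed proportion of $R$. On that part of $R$, (6.3) gives $|\partial_iF_k|\ge cG_R$ and $|F_k|\lesssim\ell_kG_R$. It is therefore enough to show that $|\Omega_i|\lesssim\ell_k\Sigma$, where

$$\Omega_i=\{x\in I:\ |\partial_iF_k(x)|\ge cg,\ \ |F_k(x)|\le C\ell_k|\partial_iF_k(x)|\}.$$

We take $i=1$ and write $x=(\xi,y)$ and $\chi(\xi)=F_k(\xi,y)$. We ignore the null set of $y$ which have a dyadic rational coordinate.

*Step 2: partition of a line.* For a dyadic interval $T\subset[0,1]$, let $E(T,y)$ be the uniform distance on $T$ from $\chi'$ to the polynomials of degree at most $r-2$. Call $T$ *bad* if $E(T,y)>cg/3$.

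Let $a_i(T,y)$ be the largest $a_S$ over the cubes $S\in\mathcal D_i$ whose interior meets $T\times\{y\}$. If $|T|=2^{-j}$, then

$$E(T,y)\lesssim\sum_{i\le j}2^{i}2^{-(j-i)(r-1)}a_i(T,y)+\sum_{i>j}2^ia_i(T,y).$$

Consider the norm $(\int2^{-j}\sum_{|T|=2^{-j}}|\cdot|^{p_1}dy)^{1/p_1}$. By (1.2), the norm of $a_i$ is at most $2^{-it}2^{(i-j)_+/p_1}$. Since $2<t<r$, the norm of $E(T,y)$ is $\lesssim2^{-j(t-1)}$. By Chebyshev's inequality, the number of bad intervals, integrated over $y$, is $\lesssim\Sigma$.

The same computation with $j=0$ gives $\int\sup|\chi'|^{p_1}dy\lesssim1$. So the set of $y$ whose line meets $\Omega_1$ has measure $\lesssim\min\{1,g^{-p_1}\}\le\Sigma$.

Since $\chi'$ is continuous, the maximal dyadic intervals which are not bad partition $[0,1]$. Their number is one more than the number of bad intervals. It remains to show that each of them meets the section of $\Omega_1$ in a set of length $O(\ell_k)$.

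*Step 3: one interval.* Let $|\chi'-P|\le cg/3$ on $T$, where $\deg P\le r-2$. Within $T$, the section of $\Omega_1$ lies in $\{|P|\ge2cg/3\}$. This set consists of $O(1)$ intervals. On each of them $\chi'$ has constant sign and $\frac12|P|\le|\chi'|\le\frac32|P|$. If two points $\xi_1<\xi_2$ of the section lie in the same interval, then

$$(\xi_2-\xi_1)\max_{[\xi_1,\xi_2]}|P|\lesssim\int_{\xi_1}^{\xi_2}|P|\le2|\chi(\xi_2)-\chi(\xi_1)|\lesssim\ell_k\max_{[\xi_1,\xi_2]}|P|.$$

Thus $\xi_2-\xi_1\lesssim\ell_k$. □

Call $R$ *active* if $P_R$ or $P_{R'}$ has a zero in $R$. By (6.1), $Z_R=0$ for all other cubes. Let $\mathcal A_k(g)$ be the set of active $R\in\mathcal D_k$ with $\Gamma_R\ge g$, and put $g_l=2^{-l(s-1)}$.

**Lemma 6.4.** *(a) $\#\mathcal A_k(g)\lesssim2^{k(d-1)}\kappa(g)$.*

*(b) For a suitable $C_2\ge1$ and all $0\le l\le k$, the family $\mathcal A_k(g_l)$ is $N$-thin with $N=C_22^{k(d-1)+l}$. For $l=k$, so is the whole of $\mathcal D_k$.*

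*Proof.* For $R\in\mathcal D_k$ and $m\le k$ put $\theta_m(R)=\sum_{i=0}^mE_{R^{(i)}}/\ell_{k-i}$. By (6.4), $\|\theta_m\|_{1,k}\lesssim\ell_{k-m}^{s-1}$.

Let $R\in\mathcal A_k(g)$ satisfy $\theta_m(R)\le g/4$, and let $S=R^{(m)}$. By (6.3), both $P_R-P_S$ and $P_{R'}-P_S$ are bounded on $R$ by $\ell_{k-m}g/4$, and their gradients by $g/4$. One of $P_R,P_{R'}$ has a zero in $R$, and one has gradient at least $g/2$ somewhere in $R$. Hence $S$ is $(g/4)$-critical. Taking $m=0$ and applying Lemma 6.3 proves (a).

For (b), put $j=k-l$, $N_0=2^{k(d-1)+l}$ and $n_m=\#\mathcal A_k(g_l)^{(m)}$. Lemma 6.3 at level $k-m$ and Chebyshev's inequality for $\theta_m$ give

$$n_m\lesssim N_0\big(2^{-m(d-1)}+2^{m(s-1)-j(s-2)}\big).$$

Let $\vartheta=(s-2)/s$. There are three ranges of $m$.

- If $m\le\vartheta j$, the last bound gives $n_m\lesssim N_02^{-m}$.
- If $\vartheta j<m<j$, monotonicity gives $n_m\le n_{\lfloor\vartheta j\rfloor}\lesssim N_02^{-\vartheta m}$.
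- If $m\ge j$, then $n_m\le\#\mathcal D_{k-m}=N_02^{j-md}\le N_02^{-m}$.

Since $2^{-\vartheta m}\lesssim2^{-\sqrt m}$, the family is thin. For $l=k$ only the third range occurs, and that estimate applies to all of $\mathcal D_k$. □

**Proof of Theorem 3.1.** We work on the event of Lemma 6.2, which does not depend on $p,q,s$. It suffices to bound $\nu(f_+)$ when $f$ is the sum of an $(s,p)$-expansion. By (1.2) and $s>d/p$,

$$\delta^d\sum_{Q\in\mathcal D_J}\|f-F_J\|_Q\le\sum_{j>J}2^{(j-J)d/p}\ell_j^s\lesssim\delta^s. \tag{6.5}$$

*Case $s>2$.* Telescoping gives

$$\nu(f_+)=\sum_{Q\in\mathcal D_J}\nu_Q\big(f_+-(P_Q)_+\big)+\sum_{k=0}^J\sum_{R\in\mathcal D_k}Z_R.$$

By (6.3)–(6.5) the first sum is $O(\delta^s)$.

Split the active cubes of $\mathcal D_k$ into families $\mathcal A_{k,l}$, $0\le l\le k$. A cube is assigned to the least $l\le k$ with $\Gamma_R\ge g_l$, and to $l=k$ if there is none. Fix $k$ and $l$, and put

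$$N=C_22^{k(d-1)+l},\qquad u=C_3\ell_k^\sigma\ell_l^{1/p},\qquad z=\delta g_l.$$

By Lemma 6.4(b), $\mathcal A_{k,l}$ is $N$-thin. For $C_3$ large enough, Hölder's inequality, (6.3) and (6.4) give

$$\sum_{S\in\mathcal A_{k,l}^{(m)}}\|\Delta_S\|_S\le CN^{1-1/p}\ell_{k-m}^{s-d/p}\le2^{mr}Nu. \tag{6.6}$$

Moreover, for all $b>0$,

$$\#\{R\in\mathcal A_{k,l}:\varrho_R>b\}\lesssim N\min\{1,\ u/b,\ (z/b)^{p_0}\}. \tag{6.7}$$

The second entry comes from (6.6) with $m=0$. The third holds for $l\ge1$ because then $\varrho_R\le2^{s-1}z$, and for $l=0$ by Lemma 6.4(a).

Put $b_j=2^j\min\{u,z\}$. Split $\mathcal A_{k,l}$ into $\mathcal B_0=\{\varrho_R\le b_0\}$ and $\mathcal B_j=\{b_{j-1}<\varrho_R\le b_j\}$, $j\ge1$. By (6.6) and (6.7), Lemma 6.2 applies to each nonempty $\mathcal B_j$ with

$$b=b_j,\qquad K=N\min\{1,\ Cu/b_j,\ C(z/b_j)^{p_0}\}.$$

Here $\lambda\lesssim\lambda_0+j$, where $\lambda_0=1+|\log(u/z)|$. If $z\le u$, then $Kb_j\lesssim Nz2^{-j(p_0-1)}$. If $u<z$, then $Kb_j\lesssim Nu\min\{1,(z/u)^{p_0}2^{-j(p_0-1)}\}$. In both cases, summation over $j$ gives

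$$\Big|\sum_{R\in\mathcal A_{k,l}}Z_R\Big|\lesssim\tau v_kN\min\{u,z\}\lambda_0^3.$$

In the variables $x=\ell_k/\ell_l$ and $y=\delta/\ell_l$, the right-hand side is of order

$$\tau\,\ell_l^s\;y^{(d+1)/2}x^{-(d-1)/2}\min\{x^\sigma,y\}\big(1+|\log(x^\sigma/y)|\big)^3.$$

We sum first over $k$, that is, over dyadic $x\in[y,1]$, and then over $l$.

If $\sigma>(d-1)/2$, the terms decay geometrically on both sides of $x=y^{1/\sigma}$. The sum over $k$ is then $\lesssim\tau\ell_l^s(\delta/\ell_l)^{\gamma_1}$. Summation over $0\le l\le J$ gives $\tau\delta^{\min\{s,\gamma_1\}}$, with an extra factor $J+1$ when $s=\gamma_1$. This is (3.3).

If $\sigma\le(d-1)/2$, the sum over $k$ is $\lesssim\tau\ell_l^sy^{1+\sigma}\log^4(2/y)$. In this case $p>1$, since $p=1$ would imply $\sigma>d-1$. Hence $1+\sigma>s$, and summation over $l$ gives $\tau\delta^s\le\tau\delta^\gamma$.

*Case $s\le2$.* Now $p>d/s\ge1$, so we can choose $t$ with $2<t<\min\{3,s^*\}$. The functions $\delta^{t-s}f_j$, $j\le J$, followed by zeros, form a $(t,p)$-expansion. The first case gives $|\nu((F_J)_+)|\lesssim\tau\delta^{s-t}\delta^t$, and (6.5) completes the proof. □

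### Lemmas for the lower bounds

From now on $\mu$ is an arbitrary formula with $n$ nodes, $\nu=w\,dx-\mu$, and $\mathcal E=\mathcal E(\mu,w)$. Thus $|\nu(f_+)|\le\mathcal E\|f\|$ for all $f$.

Let $J$ be minimal with $M:=2^{Jd}\ge100n$, and let $\delta=2^{-J}\sim n^{-1/d}$. Call $Q\in\mathcal D_J$ *empty* if its interior contains no node. All but at most $M/100$ cubes are empty.

Fix a smooth radial function $\phi\ge0$ with integral $1$, supported in $\{|x|\le\frac18\}$. Put $\psi=\phi*\phi$ and $\psi_Q(x)=\psi((x-x_Q)/\delta)$. Since $\phi$ is radial, (1.5) reads $\phi(x)=\int\Psi_1(\omega\cdot x)\,d\omega$ with a single function $\Psi_1\in\mathcal W(\mathbb R)$. Likewise $\Psi_2:=\mathcal R_\omega\phi$ does not depend on $\omega$. It is smooth and supported in $[-\frac18,\frac18]$.

**Lemma 6.5.** *Fix $\Psi\in\mathcal W(\mathbb R)$. If $U,V\in B^s_{pq}(I)$ and $|V|\le3^d$, then $|\nu(V\Psi(U))|\lesssim\mathcal E(1+\|U\|+\|V\|)$.*

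*Proof.* Take $\chi\in C_0^\infty(\mathbb R)$ with $\chi(v)=v$ for $|v|\le3^d$. Applying (1.5) to $F(u,v)=\Psi(u)\chi(v)$, we get

$$V\Psi(U)=\int_{S^1}F_\theta(\theta_1U+\theta_2V)\,d\theta.$$

For $f=\theta_1U+\theta_2V$ and $a=\|f\|_I\lesssim\|f\|$, Taylor's formula gives

$$F_\theta(f)=F_\theta(-a)\cdot1_++F_\theta'(-a)(f+a)_++\int_{-a}^aF_\theta''(b)(f-b)_+\,db.$$

Apply $\nu$ and use the uniform bounds stated after (1.5). □

Let $s>2$, so that $\sigma>1$. Let $H=2^{-k}$ satisfy $\delta^{1/\sigma}\le H\le1$; in particular $H\ge\delta$. For $R\in\mathcal D_k$, let $\beta_R$ be a rescaled copy of a fixed smooth bump, with values in $[0,1]$, equal to $1$ on $R$ and supported in the concentric cube $2R$. Put

$$\Theta_R=\{(\omega,b)\in S^{d-1}\times\mathbb R:\ |\omega\cdot x_R-b|\le dH\},$$

$$X_R(\omega,b)=\nu\Big(\beta_R(x)\,\Psi\Big(\frac{\omega\cdot x-b}\delta\Big)\Big)\ \text{ on }\Theta_R,\qquad X_R=0\ \text{ elsewhere}.$$

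**Lemma 6.6.** *For fixed $\Psi\in\mathcal W(\mathbb R)$,*

$$\sum_R\|X_R\|_{L_1}\lesssim\mathcal E/\delta,\qquad\sum_R\|X_R\|_{L_\infty}\lesssim\mathcal EH^{1-s}/\delta.$$

*Proof.* All $X_R$ vanish for $|b|>2d$. Fix $(\omega,b)$ with $|b|\le2d$, and take $U=(\omega\cdot x-b)/\delta$ and $V=\sum_R\operatorname{sign}(X_R(\omega,b))\beta_R$. The support of $V$ has measure $O(H)$. By (1.3), $\|V\|\lesssim H^{-\sigma}\le1/\delta$, and clearly $\|U\|\lesssim1/\delta$. Lemma 6.5 gives $\sum_R|X_R(\omega,b)|\lesssim\mathcal E/\delta$. Integration proves the first bound.

For the second bound, choose any points $(\omega_R,b_R)\in\Theta_R$. Split $\mathcal D_k$ into $3^d$ classes, in each of which the cubes $3R$ have disjoint interiors. Let $\tilde\beta_R$ be a rescaled smooth bump equal to $1$ on $2R$ and supported inside $3R$. Summing over one class, take

$$U=\sum_R\tilde\beta_R\,\frac{\omega_R\cdot x-b_R}\delta,\qquad V=\sum_R\operatorname{sign}(X_R(\omega_R,b_R))\,\beta_R.$$

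Then $\nu(V\Psi(U))$ is the sum of $|X_R(\omega_R,b_R)|$ over the class. By (1.3), both $\|U\|$ and $\|V\|$ are $\lesssim H^{1-s}/\delta$. Apply Lemma 6.5 again. □

**Proof of Theorem 3.3.** Let $f$ be the sum of $\psi_Q$ over the empty cubes. Then $f\ge0$, $\nu(f)\ge0.99w_0$ and $\|f\|\lesssim\delta^{-s}$. Hence $\mathcal E\gtrsim w_0\delta^s$.

Now let $s>2$. For $R\in\mathcal D_k$, let $\phi_R$ be the sum of $\phi((x-x_Q)/\delta)$ over the empty cubes $Q\subset R$. By (1.5), $\phi_R(x)=\int\Xi_R(\omega,\omega\cdot x)\,d\omega$, and Plancherel's theorem gives

$$\|\Xi_R\|_{L_2}^2\sim\int|\xi|^{d-1}|\hat\phi_R(\xi)|^2d\xi\lesssim\|\phi_R\|_{L_2}\|\nabla^{d-1}\phi_R\|_{L_2}\lesssim H^d\delta^{1-d}.$$

The convolution of $\phi_R$ with $\delta^{-d}\phi(\cdot/\delta)$ equals $f1_R$, which is unchanged on multiplication by $\beta_R$. Therefore

$$f1_R=\frac1\delta\iint\Xi_R(\omega,b)\,\beta_R(x)\,\Psi_2\Big(\frac{\omega\cdot x-b}\delta\Big)\,db\,d\omega.$$

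The integrand vanishes unless $(\omega,b)\in\Theta_R$. Take $\Psi=\Psi_2$ in Lemma 6.6. Using $\|X_R\|_{L_2}^2\le\|X_R\|_{L_1}\|X_R\|_{L_\infty}$ and the Cauchy–Schwarz inequality, we obtain

$$w_0\lesssim\nu(f)\lesssim\delta^{-(d+1)/2}H^{d/2}\sum_R\|X_R\|_{L_2}\lesssim\mathcal E\,\delta^{-(d+3)/2}H^{(d+1-s)/2}.$$

Choose $H\sim\delta^{1/\sigma}$ if $s<d+1$, and $H=1$ otherwise. This gives (3.5). □

**Lemma 6.7.** *Let $s>2$ and $a>0$. Let $w=w_1+a\sum_{Q\in\mathcal D_J}\epsilon_Q\psi_Q$, where $w_1$ is a fixed bounded function and the $\epsilon_Q$ are independent uniform signs. With probability at least $1-e^{-M/2}$, every formula with at most $M/100$ nodes satisfies $\mathcal E(\mu,w)\gtrsim a\delta^{\gamma_1}$. The constant does not depend on $w_1$.*

*Proof.* Take $H\sim\delta^{1/\sigma}$, and put $m=H/\delta$ and $\rho=m^{(d-1)/2}$. Then $\delta^2/\rho\sim\delta^{\gamma_1}$. Consider the vector $Y=(\nu(\psi_Q))_{Q\in\mathcal D_J}\in\mathbb R^M$.

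*Step 1: $Y$ lies in a convex hull.* Let $Q\subset R\in\mathcal D_k$. From $\psi=\phi*\phi$ we get

$$\psi_Q(x)=\frac1\delta\iint\beta_R(x)\,\Psi_1\Big(\frac{\omega\cdot x-b}\delta\Big)\Psi_2\Big(\frac{b-\omega\cdot x_Q}\delta\Big)\,db\,d\omega,$$

and only $(\omega,b)\in\Theta_R$ contribute. Let $c_R(\omega,b)\in\mathbb R^M$ have the entries $\Psi_2((b-\omega\cdot x_Q)/\delta)$ for $Q\subset R$, and $0$ for the other $Q$. Let $\mathcal K$ be the closed absolutely convex hull of all $c_R(\omega,b)$ with $R\in\mathcal D_k$ and $(\omega,b)\in\Theta_R$. With $\Psi=\Psi_1$ we have $Y=\delta^{-1}\sum_R\iint X_Rc_R$. Lemma 6.6 then gives

$$Y\in C\mathcal E\delta^{-2}\mathcal K. \tag{6.8}$$

*Step 2: $\mathcal K$ is covered by $e^{M/20}$ Euclidean balls of radius $C\rho M^{-1/2}$.* We combine chaining with Maurey's sampling argument [P]; compare [BP].

Write $b=\omega\cdot x_R+\delta t$, where $|t|\le dm$. Each $c_R$ has $O(m^{d-1})$ nonzero entries, so $|c_R|\lesssim\rho$. For the same reason, passing from $(\omega,t)$ to $(\tilde\omega,\tilde t)$ changes $c_R$ by $O(\rho(m|\omega-\tilde\omega|+|t-\tilde t|))$.

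Use separated nets of spacing $2^{-j}/m$ in $\omega$ and $2^{-j}$ in $t$. Taking differences of successive approximations, we can write every $c_R(\omega,b)$ as $\sum_{j\ge0}y_j$ with $y_j\in\mathcal V_j$. Here $\mathcal V_j$ is a fixed symmetric set of $O(2^{jd}M)$ vectors of length $O(2^{-j}\rho)$. Hence $\mathcal K\subset\sum_j\operatorname{conv}\mathcal V_j$.

Let $0<\alpha<\frac12$ and $k_j=\lfloor\alpha2^{-j}M\rfloor$. If $k_j\ge1$, independent sampling shows that each point of $\operatorname{conv}\mathcal V_j$ is within $O(2^{-j}\rho k_j^{-1/2})$ of an average of $k_j$ elements of $\mathcal V_j$. There are at most $(e(1+\#\mathcal V_j/k_j))^{k_j}$ such averages. If $k_j=0$, we approximate by $0$.

In both cases the error is $O(2^{-j/2}\rho(\alpha M)^{-1/2})$, which is summable in $j$. The logarithm of the total number of centres is $O(M\alpha\log(1/\alpha))$. A sufficiently small constant $\alpha$ proves the claim.

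*Step 3: counting sign vectors.* Put $a_1=a\|\psi\|_{L_2}^2/M$. For every empty $Q$,

$$Y_Q=\int w_1\psi_Q\,dx+a_1\epsilon_Q.$$

Suppose that some formula with at most $M/100$ nodes has $\mathcal E\le c_0a\delta^2/\rho$, where $c_0$ is a sufficiently small constant. By (6.8) and Step 2, $Y$ is within $a_1\sqrt M/10$ of a point $y$ from a list of at most $e^{M/20}$ points. This list depends neither on the signs nor on the formula.

The inequality $|Y_Q-y_Q|\ge a_1$ then holds for at most $M/100$ cubes. Consequently $\epsilon_Q=\operatorname{sign}(y_Q-\int w_1\psi_Q)$ for all but at most $M/50$ cubes. The proportion of sign vectors which have this property for some $y$ in the list is at most

$$2^{-M}e^{M/20}(50e)^{M/50}\le e^{-M/2}.\qquad\square$$

**Proof of Theorem 3.2.** The upper bounds in (3.4) follow from Theorem 3.1, with the largest $J$ such that $D2^{Jd}\le n$. For $n<D2^d$ we use the zero formula.

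For $s\le s^*$ the lower bounds follow from Theorem 3.3 with $w\equiv1$. Let $s>s^*$. For (A), apply Lemma 6.7 with $w_1\equiv\frac34$ and $a=1/(4\max\psi)$. For (B), take

$$w=\frac34+\frac1{8\max\psi}\sum_{j\ge1}j^{-2}\sum_{Q\in\mathcal D_j}\epsilon_Q\psi_Q,$$

where each $\psi_Q$ is scaled to its own cube. This function is continuous and takes values in $[\frac12,1]$. Apply Lemma 6.7 at each level $J$ with $2^{Jd}\ge100$, conditionally on the signs at the other levels. The failure probabilities sum to less than $1$, so one choice of signs works for all $n$. □

**Proof of Corollary 4.1.** The defining sum is locally finite, and its terms are nonnegative and $C^r$. Since $\Phi\ge0$, the error at $x$ is the sum of the quadrature errors on $I$ for the positive parts of the functions

$$t\mapsto\Phi(x/\varepsilon-z-t)\,\hat f(\varepsilon(z+t)),\qquad z\in\mathbb Z^d.$$

At most $4^d$ of these functions are nonzero. As $s<r$, functions in $C^r$ are multipliers of $B^s_{pq}$. By scaling, each of the functions therefore has norm $\lesssim\|\hat f\|_{L_\infty}+\varepsilon^{s-d/p}\|\hat f\|_{B^s_{pq}}\lesssim\|\hat f\|_{B^s_{pq}}$. Apply (3.3). □

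**Proof of Corollary 4.2.** The first statement follows from

$$\min\{v_2,\max\{v_1,f\}\}=(v_1)_+-(-v_1)_++(f-v_1)_+-(f-v_2)_+.$$

For the second, note that $|f|=f_++(-f)_+$ and $2f_+=|f|+|f+a|-|a|$, where $a=\|f\|_I$. Hence the worst-case errors for $f_+$ and for $|f|$ are equivalent, uniformly in $\mu$ and $w$. □

## 7 Concluding remarks

The lower bounds concern fixed formulae applied to $f_+$. They do not apply to methods which first reconstruct $f$ or its zero set, such as the adaptive methods of [DMP]. For weights bounded below, however, the nonnegative bumps in the proof of Theorem 3.3 limit every deterministic method using $n$ function values to the order $n^{-s/d}$. Thus locating the kink cannot improve the order when $s<s^*$.

Three questions are not settled here.

- At $s=s^*$ our upper and lower bounds for $\mathcal E_n$ differ by a factor $\log n$.
- For the particular weight $w\equiv1$ and $s>s^*$, we have shown only that the optimal exponent lies between $\gamma_1/d$ and $\min\{s,\gamma_2\}/d$.
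- Theorem 3.A allows arbitrary probability measures, while our upper bound needs each cell to have mass $O(\delta^d)$.
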